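# The Price of Refitting in Joint Structural Estimation of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several related Gaussian graphical models can be estimated by selecting their edges jointly and then refitting each model by maximum likelihood. Ma and Michailidis (2016) obtained a Frobenius rate $r$ for this procedure, by an argument that needs more observations per model than there are edges. We determine what happens without that requirement. For bounded degrees and bounded spectra the error is $O(r+r^2)$, and the quadratic term is attained up to a factor $p^{\epsilon}$, where $p$ is the number of variables. With $K$ models on a common graph and $n$ observations per model, a single refitted entry can be wrong by almost $Kp/n$. When the graph is recovered exactly, the worst-case error is $\sqrt{p/n}+p/n^2$, again up to $p^\epsilon$, so the refit loses the parametric rate beyond $p=n^3$. The lower bounds rest on well-conditioned matrices whose maximum determinant completions, on graphs of bounded degree, have condition number almost linear in $p$.

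**Keywords:** Gaussian graphical model, joint estimation, maximum likelihood refit, maximum determinant completion, Frobenius norm

## 1. Introduction

The zeros of a Gaussian precision matrix describe conditional independence, and can be located by regressing each variable on the others (Meinshausen and Bühlmann, 2006). Related populations often share many of these zeros, which motivates estimating them together (Guo et al., 2011; Danaher et al., 2014). The Joint Structural Estimation Method (JSEM) of Ma and Michailidis (2016) lets every pair of variables have its own grouping of the populations. It selects edges by a group lasso and then refits each precision matrix by maximum likelihood.

Theorem 1 of that paper gives a Frobenius rate with no explicit restriction on the sample size. Its proof, however, requires $n$ to exceed the total number of relevant groups of edges, multiplied by a further factor. This is far from the regime in which the method is used: the first simulation there has $n=50$ and 108 edges per graph. Selection succeeds with few observations because it treats one neighborhood at a time, whereas the refit solves a problem on the whole graph. We ask how much accuracy the refit can lose.

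Earlier analyses leave this open. Zhou et al. (2011), who study selection and refitting for one model, assume that the number of strong edges is $o(n/\log\max(n,p))$. The analysis of Rothman et al. (2008) also works in a small Frobenius ball; see Janková and van de Geer (2018) for a review. Ravikumar et al. (2011) allow many more edges, but their bounds involve irrepresentability and the $\ell_\infty$ operator norm of an inverse information matrix. The same is true of the recent joint estimator of Bhowal et al. (2026). Work on maximum likelihood thresholds (Uhler, 2012; Bernstein et al., 2021) concerns the existence of the refit rather than its accuracy.

We make three contributions. First, we prove the bound $r+r^2$ for an arbitrary grouping, with no restriction on the total number of edges. Second, we prove the bound $\sqrt{p/n}+p/n^2$ under exact selection, so that $n$ of order $p^{1/3}$ suffices for the parametric rate. Third, we show that both extra terms occur, with the stated exponents, even when all models share one graph.

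Section 2 recalls the estimator and Section 3 states the results. Section 4 describes the worst-case models and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. The Joint Structural Estimation Method

We observe independent samples of size $n$ from $K$ Gaussian distributions on $\mathbb R^p$, $p\ge3$. Model $k$ has covariance $\Sigma_0^k$, precision matrix $\Omega_0^k=(\omega^k_{0,ij})$, edge set $E_0^k$ and sample correlation matrix $\hat\Sigma^k$. Its regression coefficients are $\theta^k_{0,ij}=-\omega^k_{0,ij}/\omega^k_{0,ii}$. A coefficient vector $\theta_i^k$ is viewed as an element of $\mathbb R^p$ whose $i$th coordinate is zero.

For each pair $i\ne j$ we are given a partition $\mathscr G^{ij}=\mathscr G^{ji}$ of $\{1,\dots,K\}$. A superscript $[g]$ collects the values with $k\in g$ into a vector. For a graph $E$, let $L_E$ be the space of symmetric matrices supported on $E$ and the diagonal, and let $P_E$ be the coordinate projection onto it. JSEM has two steps.

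**(I)** For each $i$, minimize
$$\sum_{k=1}^K(e_i-\theta_i^k)^T\hat\Sigma^k(e_i-\theta_i^k)+2\lambda\sum_{j\ne i}\sum_{g\in\mathscr G^{ij}}\|\theta_{ij}^{[g]}\|.$$
Put $(i,j)$ in $\hat E^k$ if at least one of $\hat\theta_{ij}^k,\hat\theta_{ji}^k$ is nonzero (OR rule), or if both are (AND rule).

**(II)** Let $\hat\Omega^k$ minimize $\operatorname{tr}(\hat\Sigma^k\Omega)-\log\det\Omega$ over positive definite $\Omega\in L_{\hat E^k}$.

Let $s_i$ be the number of pairs $(j,g)$ with $\theta_{0,ij}^{[g]}\neq0$, and let $S_0=\sum_i s_i$. Write $G_0$ for the largest number of groups in one regression and $|g_{\max}|$ for the largest group size. Set
$$\lambda_n=\sqrt{\frac{|g_{\max}|+\log G_0}{n}},\qquad r=\lambda_n\sqrt{\frac{S_0}{K}}.$$
Ma and Michailidis bound the average Frobenius error by $O(r)$, and their proof requires $Kr^2$ to be small.

## 3. Theoretical Results

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. The constants in the following assumptions are fixed.

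**(B1)** Each $\Sigma_0^k$ has unit diagonal and spectrum in $[1/c_0,1/d_0]$.

**(B2)** $s_i\le s_0$ for every $i$.

**(B3)** $A_0\lambda_n\le\lambda\le A_1\lambda_n$, where $A_0$ is a sufficiently large constant.

Assumption (B1) is (A2) of Ma and Michailidis. Their restricted eigenvalue assumption (A1) holds with high probability in our setting, by (3) below. Their tuning formula satisfies (B3) when it is used with a sufficiently conservative value of $d_0$, which their theorem permits.

### 3.1 Upper Bounds

Let $J(\Omega,\Omega')=\operatorname{tr}\{(\Omega-\Omega')(\Omega'^{-1}-\Omega^{-1})\}$, which is twice the symmetrized Kullback–Leibler divergence.

**Theorem 1** *Assume (B1)–(B3). There is a constant $C$, depending only on the constants in these assumptions, with the following property. Suppose $\lambda\le 1/C$ for the AND rule, or $\lambda\le 1/(CK^C)$ for the OR rule. Then, with probability at least $1-1/p$, all refits exist and*
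$$\frac1K\sum_k\|\hat\Omega^k-\Omega_0^k\|_F\le C(r+r^2),\qquad \frac1K\sum_kJ(\hat\Omega^k,\Omega_0^k)\le Cr^2 .$$

For fixed $K$, this only requires $n$ to exceed a multiple of $\log p$. The second bound shows that the likelihood loss keeps its usual order for all $r$. The Frobenius bound improves when no edge is missed.

**Theorem 2** *Assume (B1) and $\log p=o(n)$. Let $E\supseteq E_0^k$ be a nonrandom graph of bounded degree. Then the refit on $E$ satisfies*
$$\|\hat\Omega^k-\Omega_0^k\|_F=O_P\Big(\sqrt{\frac pn}+\frac p{n^2}\Big).$$
*In particular, this holds for JSEM under (B2) whenever $\mathbb P(\hat E^k=E_0^k)\to1$.*

### 3.2 Lower Bounds

We use the fully shared pattern, in which each $\mathscr G^{ij}$ is the single group $\{1,\dots,K\}$. Then $\lambda_n^2=\{K+\log(p-1)\}/n$.

**Theorem 3** *Fix $0<\epsilon<1/4$. There are constants $c_0,d_0,s_0,A_0,K_0$, depending only on $\epsilon$, for which the following holds. Let $n\to\infty$ with $p\le n^{1/\epsilon}$ and $K_0\le K\le n^{1-\epsilon}$, and let $\lambda$ satisfy (B3). In each case below there are $K$ models with one common graph, satisfying (B1), (B2) and $S_0\asymp p$, for which the conclusion holds under either rule with probability tending to one.*

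*(a) If $p^{1-\epsilon}\lambda_n^2\ge1$, then*
$$\|\hat\Omega^1-\Omega_0^1\|_\infty\ge p^{1-\epsilon}\lambda_n^2\asymp p^{-\epsilon}Kr^2 .$$

*(b) If $p^{1-\epsilon}\ge n^2$, then $\hat E^k=E_0^k$ for all $k$, and yet*
$$\|\hat\Omega^1-\Omega_0^1\|_\infty\ge p^{1-\epsilon}/n^2 .$$

By part (a), one entry of one model can account for the whole quadratic term in Theorem 1, up to $p^\epsilon$. Thus $O(r)$ is not a valid bound under (A1) and (A2) alone when $p=n^a$ with $a>1$. By part (b) and Theorem 2, the corresponding threshold under exact selection is $a=3$.

The error in part (a) grows with the number of models. For $p\ge n$, Theorem 1 with $K=1$ shows that selecting and refitting model 1 on its own gives error $O(p\log p/n)$. Using a correct sharing pattern can therefore make this model's estimate worse by a factor of order $Kp^{-\epsilon}/\log p$.

There is also a deterministic consequence.

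**Corollary 4** *For every $\epsilon>0$ there are $D$ and $L$ with the following property. For infinitely many $p$ there are a graph $E$ of maximum degree at most $D$ and a $p\times p$ correlation matrix $S$ with spectrum in $[1/L,L]$, such that the maximum determinant completion of $P_ES$ has an eigenvalue below $p^{-1+\epsilon}$.*

### 3.3 When the Quadratic Term Disappears

**Proposition 5** *In the setting of Theorem 1, use the AND rule or keep $K$ bounded. On the same event, the following hold.*

*(a) For a small constant $c>0$, put $\operatorname{vol}(E)=\max_i\sum_j e^{-c\,\mathrm{dist}_E(i,j)}$. Then $\|\hat\Omega^k\|\le C\operatorname{vol}(\hat E^k)$, and the average Frobenius error is at most $Cr\max_k\operatorname{vol}(\hat E^k)^{1/2}$.*

*(b) If the constraint $\Omega\preceq\bar cI$ is added to Step (II), for a fixed $\bar c\ge2c_0$, then the average Frobenius error is $O(r)$.*

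So the rate $r$ holds when the selected graphs have polynomial growth, as lattices do. Every graph of bounded degree has $\operatorname{vol}(E)\le Cp^{1-c'}$ for some $c'>0$, so the loss of a small power of $p$ in Corollary 4 is unavoidable. Spectral constraints as in (b) were used by Loh and Wainwright (2017).

## 4. The Worst-Case Models

The refit keeps the sample correlations on the selected edges and chooses the other entries to maximize the determinant. Our construction has two stages. An *amplifier* turns many tiny perturbations into a constant displacement of one free entry. A tree of *levers* then adds up the forces that many amplifiers exert.

The amplifier combines two classical ideas: the large Schur multiplier norm of a Hadamard matrix (see Bennett, 1977), and the accumulation of biases of order $1/n$ (Neyman and Scott, 1948). Reading precision entries as forces follows the rigidity viewpoint of Bernstein et al. (2021).

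A *port* is a pair $t=(u_t,v_t)$ of independent standard normal variables. Write $X_t^\pm=(u_t\pm v_t)/\sqrt2$. A *block* attached to $t$ consists of new variables that are linear in $(u_t,v_t)$ and in fresh standard normal noises $\xi$. Its *clique* consists of $t$ and the new variables. We use three blocks, all of whose variables have unit variance.

**Weight $\alpha$.** There is one new variable, $(\sqrt{2|\alpha|}X_t^\pm+\xi)/\sqrt{1+2|\alpha|}$, where $\pm$ is the sign of $\alpha$. It adds $\alpha$ to the precision entry at $t$.

**Hadamard block.** Let $B$ be a power of 4, and let $R$ be the $B\times B$ Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$. Then $R$ is orthogonal, has entries $\pm B^{-1/2}$ and satisfies $R\mathbf 1=\mathbf 1$. Each row has $B_+=(B+\sqrt B)/2$ positive entries. With $\beta=1/(2\sqrt B)$ and $1\le j,l\le B$, put
$$w_l=\beta u_t+\sqrt{1-\beta^2}\,\xi_l,\qquad u_j=\tfrac12(Rw)_j+\tfrac{\sqrt3}2\xi_j',\qquad v_j=-\beta v_t+\sqrt{1-\beta^2}\,\xi_j''.$$
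The pairs $(u_j,v_j)$ are new ports. The pairs $(w_l,v_j)$ with $R_{jl}>0$ are called *inner pairs*.

**Lever.** There are two new ports $t_1,t_2$. The variables $X_{t_1}^+$, $X_{t_2}^+$ and $(X_{t_1}^--X_{t_2}^-)/\sqrt2$ are fresh noises, and
$$(X_{t_1}^-+X_{t_2}^-)/\sqrt2=\gamma X_t^++\sqrt{1-\gamma^2}\,\xi,\qquad 1/2<\gamma<1 .$$

An *amplifier* is a $B$-ary tree of Hadamard blocks of depth $h$. Each leaf port carries the weights $-1/6$ and $1/6+\delta$, where $0\le\delta\le1/6$. The clique of the second weight is enlarged by $M$ independent standard normal *padding* variables.

*Model 1* is a binary tree of levers of depth $\ell$, with $N$ amplifiers attached to each bottom port. Every port of the lever tree carries the weights $\pm1/6$. It also carries further weights in $[-1/6,1/6]$, chosen to make its precision entry zero. Their number is bounded in terms of $\gamma$ alone, because Hadamard blocks contribute nothing to such entries.

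Let $\bar E$ be the union of all cliques. The *free pairs* $F$ are the inner pairs and all ports except the root of the lever tree. Put $E=\bar E\setminus F$. The precision matrix is supported on $\bar E$. It equals $\delta$ at the amplifier leaves and vanishes on the rest of $F$ and at the root. We show that the refit on $E$ has a very large entry at the root. The other $K-1$ models make Step (I) select exactly $E$.

## 5. Discussion

Joint selection needs only local amounts of data, but the likelihood refit can concentrate errors from the entire graph in one entry. The likelihood loss does not reveal this, and an upper bound on the spectrum prevents it.

Our bounds match in their exponents, and we have not tracked their dependence on the degree or the condition number. The constants in the examples are large, so Theorem 3 does not predict failure at the sizes simulated by Ma and Michailidis. Some edges of model 1 are negligible in that model and are selected because they are strong in the others. We do not know whether the factor $K^C$ in the condition for the OR rule is necessary.

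## Appendix A. Proof of Theorem 1

Constants $c,C$ may change from line to line.

### A.1 Regression

Put $\Xi^k=\hat\Sigma^k-\Sigma_0^k$. For $j\ne i$, put
$$\zeta_{ij}^k=[\hat\Sigma^k(e_i-\theta^k_{0,i})]_j=[\Xi^k(e_i-\theta_{0,i}^k)]_j .$$
Bernstein's inequality for sample covariances, together with $|\Xi^k_{ij}|\le2$, gives $\mathbb P(|\Xi_{ij}^k|>t)\le Ce^{-cnt^2}$ for all $t>0$. The same holds for $\zeta^k_{ij}$, since $\|\theta_{0,i}^k\|_1\le C$. These variables are independent across $k$. Bernstein's inequality for their squares and a union bound show that, with probability at least $1-1/p$,
$$\|\Xi_{ij}^{[g]}\|\le C_0\lambda_n,\qquad\|\zeta_{ij}^{[g]}\|\le C_0\lambda_n\qquad\text{for all }i\ne j,\ g\in\mathscr G^{ij}.\tag{1}$$
We work on this event and take $A_0\ge2C_0$.

Fix $i$. Let $\Delta^k=\hat\theta_i^k-\theta_{0,i}^k$ and $\|\Delta\|_{2,1}=\sum_{j,g}\|\Delta_j^{[g]}\|$. Comparing the objective at the estimate and at the truth, as in Lounici et al. (2011), gives
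$$\sum_k(\Delta^k)^T\hat\Sigma^k\Delta^k+\lambda\|\Delta\|_{2,1}\le4\lambda\sqrt{s_i}\,\|\Delta\|_F .\tag{2}$$
Minkowski's inequality gives $\sum_k\|\Delta^k\|_1^2\le\|\Delta\|_{2,1}^2$. So, whenever $\|\Delta\|_{2,1}\le4\sqrt{s_0}\|\Delta\|_F$ and $\lambda$ is small,
$$\sum_k(\Delta^k)^T\hat\Sigma^k\Delta^k\ge(c_0^{-1}-16s_0\lambda)\|\Delta\|_F^2\ge\|\Delta\|_F^2/(2c_0).\tag{3}$$
Combining (2) and (3),
$$\|\Delta\|_F\le8c_0\lambda\sqrt{s_i},\qquad\|\Delta\|_{2,1}\le32c_0\lambda s_i .\tag{4}$$

### A.2 The Selected Edge Sets

For a selected group $(j,g)$, the optimality conditions and (1) give $\|(\hat\Sigma\Delta)_j^{[g]}\|\ge\lambda/2$, where products are taken separately for each $k$. Also $\|(\Xi\Delta)_j^{[g]}\|\le\lambda\|\Delta\|_{2,1}\le\lambda/4$. Hence $\|(\Sigma_0\Delta)_j^{[g]}\|\ge\lambda/4$. Summing squares and using (4), regression $i$ selects at most $Cs_i$ groups. Under the AND rule, all degrees are therefore at most $D=C$.

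For the OR rule we must also count the regressions that select a given vertex. Call $j$ and $l$ *linked* if $\max_k|\Sigma^k_{0,jl}|\ge\tau_0$, where $\tau_0=1/(200c_0s_0)$. By (B1), each vertex has at most $CK$ links.

Let $\mathcal J$ be the set of vertices selected by regression $i$ that cannot be joined to a true neighbor of $i$, in any model, by a chain of links through selected vertices. Chains of length zero are allowed. On $\mathcal J$ we have $\Delta=\hat\theta_i$, and no link joins $\mathcal J$ to the rest of the support of $\Delta$. Multiply the optimality conditions on $\mathcal J$ by $\Delta_{\mathcal J}$, sum, and discard the nonnegative quadratic term. This gives
$$\lambda\|\Delta_{\mathcal J}\|_{2,1}\le\{\lambda/2+(\tau_0+\lambda)\|\Delta\|_{2,1}\}\|\Delta_{\mathcal J}\|_{2,1}.$$
By (4) the factor in braces is less than $\lambda$, so $\mathcal J$ is empty. Every vertex selected by $i$ is thus within $C$ links of a true neighbor of $i$. Each vertex is a true neighbor of at most $s_0$ others. Under the OR rule, all degrees are therefore at most $D=CK^C$.

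### A.3 Refitting

The refit of $S$ on $E$ exists if and only if $P_ES$ has a positive definite completion. Its inverse is then the unique completion of maximum determinant (Dempster, 1972; Grone et al., 1984).

**Lemma A.1** *Let $\Omega_*\in L_E$ have spectrum in $[1/L,L]$, and suppose $W=P_E(S-\Omega_*^{-1})$ satisfies $\|W\|\le1/(4L)$. Then the refit $\hat\Omega$ of $S$ on $E$ exists, $J(\hat\Omega,\Omega_*)\le2L^2\|W\|_F^2$, and*
$$\|\hat\Omega-\Omega_*\|_F^2\le C_L\|W\|_F^2\min\{1+\|W\|_F^2,\ \|\hat\Omega\|\}.$$

**Proof** The matrix $\Omega_*^{-1}+W$ is a positive definite completion, so the refit exists. Let $t_j$ be the eigenvalues of $T=\Omega_*^{-1/2}\hat\Omega\Omega_*^{-1/2}$. Let $w_j$ be the diagonal entries of $\Omega_*^{1/2}W\Omega_*^{1/2}$ in an eigenbasis of $T$, so that $|w_j|\le1/4$. Pairing the likelihood equations with $\hat\Omega-\Omega_*$ gives
$$J:=J(\hat\Omega,\Omega_*)=\sum_j\frac{(t_j-1)^2}{t_j}=-\sum_j(t_j-1)w_j .\tag{5}$$
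For $|w|\le1/4$ and $t>0$ we have $|t-1||w|\le(t-1)^2/(2t)+w^2$. For $t\le2$ this is Young's inequality, and for $t>2$ it follows from $(t-1)/(2t)\ge1/4$. Hence $J\le2\sum w_j^2\le 2L^2\|W\|_F^2$. Finally, $\|T-I\|_F^2\le J\max_jt_j$ and $\max_jt_j\le\min\{J+2,\,L\|\hat\Omega\|\}$. ∎

**Proof of Theorem 1** Take $\Omega_*^k=P_{\hat E^k}\Omega_0^k$. If an entry $(i,j)$ is deleted, then $\hat\theta^k_{ij}$ or $\hat\theta^k_{ji}$ is zero, so the entry is at most $c_0$ times a regression error. By (4),
$$\|\Omega_*^k-\Omega_0^k\|\le C\lambda,\qquad\sum_k\|\Omega_*^k-\Omega_0^k\|_F^2\le CS_0\lambda^2 .$$
The same bounds hold for the inverses. The diagonal of $\Xi^k$ is zero, and at most $CS_0$ groups are selected in total. So (1) gives $\sum_k\|P_{\hat E^k}\Xi^k\|_F^2\le CS_0\lambda^2$. The matrices in Lemma A.1 therefore satisfy
$$\|W^k\|\le C(D+1)\lambda,\qquad\sum_k\|W^k\|_F^2\le CKr^2 .$$
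The condition on $\lambda$ makes the lemma applicable. The Frobenius bound follows from the Cauchy–Schwarz inequality.

For the second bound, omit $k$ and note that $J(\hat\Omega,\Omega')\asymp\|(\hat\Omega-\Omega')\hat\Omega^{-1/2}\|_F^2$ for $\Omega'\in\{\Omega_0,\Omega_*\}$. Since $\sum_{t_j<1/2}1/t_j\le4J$, the matrix $\hat\Omega^{-1}$ is the sum of two positive semidefinite matrices, one of norm at most $C$ and one of trace at most $CJ$. Thus
$$\|(\Omega_*-\Omega_0)\hat\Omega^{-1/2}\|_F^2\le C\|\Omega_*-\Omega_0\|_F^2+CJ .$$
Apply the triangle inequality and sum over $k$. ∎

## Appendix B. Proof of Theorem 2

Omit $k$ and write $\Sigma=\Sigma_0$. First refit the unbiased sample covariance matrix $S$. The map $\Delta\mapsto P_E(\Sigma\Delta\Sigma)$ on $L_E$ has a bounded inverse in Frobenius norm. Let $\Delta\in L_E$ solve
$$P_E(\Sigma\Delta\Sigma)=-P_E(S-\Sigma).$$
Each entry of $\Delta$ has the form $\operatorname{tr}\{A(S-\Sigma)\}$ with $\|A\|_F\le C$. It is thus distributed as an average of $n-1$ independent centered variables of bounded subexponential norm. Since the degree is bounded, $\|\Delta\|=o_P(1)$ and
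$$\mathbb E\|\Delta^2\|_F^2\le C\sum_{i,j}\mathbb E\Delta_{ij}^4\le Cp/n^2 .$$

Apply Lemma A.1 at $\Omega_*=\Omega_0+\Delta$. The identity $\Omega_*^{-1}=\Sigma-\Sigma\Delta\Sigma+\Sigma\Delta\Omega_*^{-1}\Delta\Sigma$ gives
$$W=-P_E(\Sigma\Delta\Omega_*^{-1}\Delta\Sigma).$$
Hence $\|W\|=o_P(1)$ and $\|W\|_F=O_P(\sqrt p/n)$. The refit is within $O_P(\sqrt p/n+p/n^2)$ of $\Omega_*$, and $\|\Delta\|_F=O_P(\sqrt{p/n})$.

Passing to sample correlations multiplies the refit on both sides by $\operatorname{diag}(S)^{1/2}$. This matrix has norm $O_P(1)$ and is within $O_P(\sqrt{p/n})$ of $I$ in Frobenius norm. ∎

## Appendix C. Proof of Theorem 3

Put $\eta=\epsilon/4$, $\tau=n^{-0.49}$ and $\sigma=\delta+1/n$. Take $\delta=\lambda_n$ in part (a) and $\delta=0$ in part (b), so that $\sigma\to0$. The constants $B,M,\gamma,N$ are chosen below, in this order, and depend only on $\epsilon$.

### C.1 Preliminaries

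Every variable lies in a bounded number of cliques of bounded size, so $\bar E$ has bounded degree.

To bound the spectrum, first ignore the weights and padding variables. The other variables satisfy $X=\mathsf AX+\text{noise}$, where the noise covariance has spectrum in $[c,1]$. They fall into generations, and $\mathsf A$ maps each generation into the next. This map has norm $\gamma$ in the lever tree and $1/2$ in the amplifiers, except at the junction of the two, where it has norm $\sqrt N/2$. Hence $\|\mathsf A^j\|\le\sqrt N\gamma^j$, and both $I-\mathsf A$ and its inverse are bounded. The weights and padding variables have no descendants, and each port has a bounded number of weights, so model 1 satisfies (B1). For a single amplifier, the same argument gives spectral bounds that are *absolute* constants.

The graph $\bar E$ is chordal. Let $o$ be the root port, let $V$ range over the cliques of the blocks, and let $t(V)$ be the port to which $V$ is attached. We use the standard chordal formulas (Grone et al., 1984; Lauritzen, 1996, Chapter 5). A partial matrix $Y$ on $\bar E$ has a positive definite completion if and only if every $Y_V$ is positive definite. The maximal log determinant and the inverse of the maximizer are then
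$$\Phi(Y)=\log\det Y_o+\sum_V\{\log\det Y_V-\log\det Y_{t(V)}\},\tag{6}$$
$$\mathsf R(Y)=[Y_o^{-1}]+\sum_V\{[Y_V^{-1}]-[Y_{t(V)}^{-1}]\},\tag{7}$$
where brackets denote extension by zeros. The derivative of $\Phi$ in an off-diagonal entry is twice that entry of $\mathsf R$. The refit on $E$ is $\mathsf R(Y)$, evaluated at the maximizer of the concave function $\Phi$ over the free entries.

### C.2 The Amplifier

In this subsection we consider one amplifier on its own, and its root $o$ is free. Its covariance $\Sigma$ vanishes on $F$. Let $\mathcal L$ be its set of leaf ports.

**Lemma C.1** *There are constants $B,M$ and $x_0>0$ such that, for large $n$ and a suitable depth $h$, the following holds. The amplifier has $p_1\le C\sigma^{-2-\eta}$ variables. With probability at least $1-e^{-n^c}$, the maximum determinant completion of its sample correlations on $E$ has root entry at least $x_0$.*

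**Proof** Identify vectors in $\mathbb R^F$ with symmetric matrices supported on $F$. With $\Pi_V=\Sigma_V^{-1}$, expand (7) as
$$\mathsf R(\Sigma+U)=\Sigma^{-1}-\Gamma U+Q(U)+\text{cubic remainder}.\tag{8}$$
Here $\Gamma U$ and $Q(U)$ are the signed sums, over cliques and ports as in (7), of $[\Pi_VU_V\Pi_V]$ and $[\Pi_VU_V\Pi_VU_V\Pi_V]$. The map $\mathsf R$ inverts $\Omega\mapsto P_{\bar E}\Omega^{-1}$, so $\Gamma^{-1}$ is the compression of $\Sigma\otimes\Sigma$ to $L_{\bar E}$. Therefore $\Gamma$ and its $F\times F$ block $H$ have spectrum in $[a_0,b_0]$, for absolute constants $a_0,b_0>0$.

*Step 1: the linear response.* Put $\nu=1/(1-\beta^2)$. In a Hadamard clique, the variables $(u_t,w,u)$ are independent of $(v_t,v)$. The blocks of $\Pi_V$ belonging to $w$, $u$ and $v$ are $(\nu+\frac13)I$, $\frac43I$ and $\nu I$. Its only nonzero off-diagonal entries are
$$\Pi_{u_tw_l}=-\beta\nu,\qquad\Pi_{u_jw_l}=-\tfrac23R_{jl},\qquad\Pi_{v_tv_j}=\beta\nu .$$
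So the row of $H$ for an inner pair $(w_l,v_j)$ has three nonzero entries:

- $H_0=\nu(\nu+\frac13)$ on the diagonal;
- $-H_1=-2\nu/(3\sqrt B)$ at the port $(u_j,v_j)$;
- $-H_2=-\beta^2\nu^2$ at the port $t$.

Entries between distinct ports are zero. Thus $H$ is positive definite with nonpositive off-diagonal entries, and so $H^{-1}$ is entrywise nonnegative.

Let $\phi=H^{-1}\mathbf 1_{\mathcal L}$. Eliminating the inner pairs leaves a matrix on the tree of ports with spectrum in $[a_0,b_0]$. Its entry between parent and child is $-\kappa$, where $\kappa=B_+H_1H_2/H_0\asymp B^{-1/2}$. Its diagonal entry $m_j$ at depth $j$ depends only on whether the port is the root, interior or a leaf. The value $\phi_j$ of $\phi$ at depth $j$ solves
$$m_j\phi_j-\kappa\phi_{j-1}-B\kappa\phi_{j+1}=\mathbf 1\{j=h\},\qquad \phi_{-1}=\phi_{h+1}=0 .$$
Define $\pi_0=m_0$ and $\pi_j=m_j-B\kappa^2/\pi_{j-1}$. These are the pivots of the tree matrix restricted to vectors that are constant on each level, so they lie in $[a_0,b_0]$. We obtain
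$$\phi_h=1/\pi_h,\qquad\phi_j=(B\kappa/\pi_j)\phi_{j+1}\quad(j<h).$$
Since $B\kappa\asymp\sqrt B$, we can fix $B$ so that $\chi:=B\kappa/b_0\ge\max\{4,B^{1/(2+\eta)}\}$. Then $\phi_j\le\chi^{-j}\phi_0$, and the value at an inner pair directly below depth $j$ is at most $\phi_j$. As $\chi^4\ge2B$,
$$\phi_0\ge\chi^h/b_0,\qquad\|\phi\|_4\le C\phi_0,\qquad\|\phi\|_2\le C\sqrt{p_1}.\tag{9}$$
Increasing $h$ by one leaves $\pi_0,\dots,\pi_{h-1}$ unchanged, so it multiplies $\phi_0$ by at most $C\sqrt B$.

Next let $\psi$ equal $1$ at ports and $H_1/(2H_0)$ at inner pairs. Then $H\psi$ is at most $-H_1/2$ at inner pairs, at most $b_0-B\kappa/2\le-b_0$ at ports outside $\mathcal L$, and at most $b_0$ on $\mathcal L$. So $H\psi\le-c_B\mathbf 1+C_B\mathbf 1_{\mathcal L}$. Applying $H^{-1}$ and using $\psi\ge0$ gives
$$H^{-1}\mathbf 1\le C_B\,\phi .\tag{10}$$
Constants with subscript $B$ depend on $B$ but not on $M$.

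*Step 2: an approximate maximizer.* Completion commutes with rescaling the variables, so we may work with the unbiased sample covariance $S$. It is distributed as $\mathbf X^T\mathbf X/n'$, where $\mathbf X$ has $n'=n-1$ independent $\mathcal N(0,\Sigma)$ rows. Define
$$Z=P_E(S-\Sigma),\qquad U=Z-H^{-1}(\Gamma Z)_F,\qquad y=H^{-1}\{\delta\mathbf 1_{\mathcal L}+Q(U)_F\}.$$
Then $(\Gamma U)_F=0$, and $Y^\circ=\Sigma+U+y$ agrees with $S$ on $E$ and the diagonal. Each entry of $U$ is $\operatorname{tr}\{A(S-\Sigma)\}$, with $\|A\|_F$ bounded by an absolute constant. It therefore has mean zero and variance at most $C/n'$, with $C$ absolute.

Consider a leaf $t$, and let $T$ consist of $t$ and its weight $1/6+\delta$. A padding variable $z$ contributes $(\Pi_TS_{Tz}S_{zT}\Pi_T)_t$ to $Q(U)_t$. This has expectation $(\Pi_T)_t/n'=(1/6+\delta)/n'$. All other terms contribute at most $C_B/n'$ in absolute value to any entry of $\mathbb EQ(U)_F$. By (10), we can fix $M\ge6$ so large that, entrywise,
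$$\tfrac12\sigma'\phi\le\mathbb Ey\le\tfrac32\sigma'\phi,\qquad\sigma':=\delta+M(1/6+\delta)/n'\asymp\sigma .\tag{11}$$

Let $\mu_0$ be a small constant, fixed in Step 4. Take the largest $h$ for which $\mu:=\sigma'\phi_0\le\mu_0$. For large $n$ we have $h\ge1$ and $\mu\ge c\mu_0$. By (9),
$$p_1\le CB^h\le C\chi^{(2+\eta)h}\le C\sigma^{-2-\eta}\le Cn^{2+\eta}.$$

*Step 3: fluctuations.* Up to an additive constant, an entry of $y$ equals $\sum_{f\in F}q_fQ(U)_f$, where $q$ is a row of $H^{-1}$ and $\|q\|_2\le C$. Each $Q(U)_f$ involves boundedly many entries of $U$, and each entry appears boundedly often. The map $Z\mapsto U$ is bounded. So the sum equals $\langle Z,\mathcal MZ\rangle$ for a symmetric operator $\mathcal M$ on $L_E$ of bounded Hilbert–Schmidt norm.

The gradient of this quadratic form with respect to $\mathbf X$ is $4\mathbf X(\mathcal MZ)/n'$. The columns of $\mathcal MZ$ have bounded support, so the squared norm of the gradient is at most
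$$Cn^{-1}\max_iS_{ii}\,\|\mathcal MZ\|_F^2 .$$
We have $\mathbb E\|\mathcal MZ\|_F^2\le C/n$ and $\mathbb E\max_iS_{ii}^2\le C$.

We now use two facts about polynomials of degree at most four in Gaussian variables (Janson, 1997, Chapters 5 and 6). Their $L^1$ and $L^2$ norms are comparable, and they deviate from their mean by $t$ standard deviations with probability at most $Ce^{-c\sqrt t}$. The first fact, the Cauchy–Schwarz inequality and the Gaussian Poincaré inequality show that each entry of $y$ has variance at most $C/n^2$. The second fact and a union bound then give, with probability at least $1-e^{-n^c}$,
$$\|U\|_\infty\le\tau,\qquad\|y-\mathbb Ey\|_\infty\le\tau^2 .$$

*Step 4: the exact maximizer.* On this event, (9) and (11) give $\|y\|_4\le C\mu+o(1)$ and $\|y\|_2\le C\sqrt{p_1}(\sigma+\tau^2)$. Since $(\Sigma^{-1})_F=\delta\mathbf 1_{\mathcal L}$, expansion (8) shows that $\mathsf R(Y^\circ)_F$ equals $Q(U+y)_F-Q(U)_F$ plus the cubic remainder. Each coordinate depends on boundedly many entries, so
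$$\|\mathsf R(Y^\circ)_F\|_2\le C\big(\|y\|_4^2+\tau\|y\|_2+\sqrt{p_1}\,\tau^3\big)\le C\mu^2+o(1).$$

The Hessian of $\Phi$ in the free entries is $-2H$ at $\Sigma$. Near $\Sigma$ it changes by at most $C\|Y-\Sigma\|_\infty$ in operator norm. We can therefore fix $\mu_0$ so small that, for large $n$, the Hessian is at most $-a_0I$ on the Euclidean ball of radius $\mu/4$ about $Y^\circ$, while the gradient at $Y^\circ$ has norm below $a_0\mu/8$. Then $\Phi$ is smaller on the boundary of this ball than at its center, and by concavity the maximizer lies inside. By (11), its root entry is at least $\mu/2-\mu/4-o(1)$. The sample variances are $1+o(1)$, so the root correlation is at least $\mu/5\ge c\mu_0=:x_0$. ∎

### C.3 The Lever Tree

Fix $0<x\le\min\{x_0,1/10\}$ with $2(1-x)^3\ge2^{1-\eta}$, and put $\gamma^2=1-x^2/2$. Every amplifier in model 1 has the law studied in Lemma C.1. Since $p\le n^{1/\epsilon}$, with probability tending to one the lemma holds for all of them and $\|\hat\Sigma^1-\Sigma_0^1\|_\infty\le\tau$.

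**Lemma C.2** *There is a constant $N$ such that, on this event and for large $n$, the refit of $\hat\Sigma^1$ on $E$ has root entry at least $\frac13 2^{(1-\eta)\ell}$.*

**Proof** For a port $t$ of the lever tree, set its entry to $y$. Let $\Psi_t(y)$ be the sum of the terms in braces in (6) over all blocks below $t$, maximized over the free entries strictly below $t$. Each term is the log determinant of a Schur complement, hence concave. So $\Psi_t$ is concave on its open interval of feasibility.

This interval contains the sample correlation at $t$, because $n$ exceeds the clique sizes. The function $\Psi_t$ is differentiable, since $\Psi_t(y)+\log(1-y^2)$ is a maximal log determinant. Contributions of different blocks attached to $t$, each taken with its descendants, add. We bound $\Psi_t'(x)$ from the bottom of the tree upward.

Changing the entry at $t$ to $x$, while keeping all other sample entries, is feasible for weights and levers. The weights at $t$ contribute $O(1)$ to $\Psi_t'(x)$, with a constant that does not depend on $N$.

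Let $\Psi$ be the contribution of one amplifier. The concave function $\Psi(y)+\log(1-y^2)$ is maximized at a point $y\ge x_0\ge x$, and it is finite at the sample correlation, which is below $x$. So $x$ is feasible and $\Psi'(x)\ge2x$. At a bottom port, therefore,
$$\Psi_t'(x)\ge2Nx-C.\tag{12}$$

Now let $t$ carry a lever with clique $V$ and ports $t_1,t_2$. Set the entry at $t$ to $x$, and let $y_1,y_2$ be the optimal entries at $t_1,t_2$. The weights $\pm1/6$ force $1\pm y_i\ge1/4-O(\tau)$, so $|y_i|\le4/5$.

In the coordinates $X^\pm$, the matrix $Y_V$ has diagonal entries $1\pm x$, $1\pm y_1$ and $1\pm y_2$. Its entries between $X_t^+$ and $X_{t_i}^-$ are $\gamma/\sqrt2+O(\tau)$, and all other off-diagonal entries are $O(\tau)$. Block inversion with respect to $X_t^+$ gives
$$Y_V^{-1}=\Lambda\rho\rho^T+O(1),\qquad 0<\frac1\Lambda=1+x-\frac{\gamma^2}{2}\sum_{i=1}^2\frac1{1-y_i}+O(\tau).$$
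The vector $\rho$ has coordinate $1$ at $X_t^+$, coordinate $-\gamma/\{\sqrt2(1-y_i)\}+O(\tau)$ at $X_{t_i}^-$, and coordinates $O(\tau)$ elsewhere.

If both $y_i\ge x$, then $1/\Lambda\le-x^2/\{2(1-x)\}+O(\tau)<0$, which is impossible. So we may assume $y_1<x$. Concavity and stationarity in $y_1$ give
$$\Psi_{t_1}'(x)\le\Psi'_{t_1}(y_1)=-\frac{\partial\log\det Y_V}{\partial y_1}\le\frac{\Lambda}{2(1-x)^2}+C,$$
where $\gamma<1$ absorbs the $O(\tau)$ term. The envelope theorem gives
$$\Psi_t'(x)=\Lambda\{1-O(\tau^2)\}+O(1)\ge(1-x)\Lambda-C .$$
Combining these two bounds,
$$\Psi_t'(x)\ge2(1-x)^3\min_i\Psi_{t_i}'(x)-C_1,$$
where $C_1>0$ does not depend on $N$.

Choose $N$ so that the right side of (12) is at least $2C_1+1$. Since $2^{1-\eta}\ge3/2$, the minimum of $\Psi_t'(x)-2C_1$ over a level grows by a factor of at least $2^{1-\eta}$ from each level to the one above. Thus $\Psi_o'(x)\ge2^{(1-\eta)\ell}$.

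The root belongs to $E$, so its entry is a sample correlation $y_o$ with $|y_o|\le\tau<x$. By concavity, twice the root entry of the refit is
$$\Psi_o'(y_o)-\frac{2y_o}{1-y_o^2}\ge2^{(1-\eta)\ell}-o(1).\qquad∎$$

In both parts of the theorem, $p\sigma^2\ge p^\epsilon$. Hence $p\to\infty$, $\sigma\ge p^{-1/2}$ and $p/p_1\to\infty$. Take the largest $\ell$ for which the model has at most $p$ variables, and fill up with isolated variables. A constant fraction of the variables is used, and $2^\ell\ge cp\sigma^{2+\eta}$. For large $n$, the root entry of the refit is then at least
$$c(p\sigma^{2+\eta})^{1-\eta}\ge cp^{1-2\eta}\sigma^2\ge2p^{1-\epsilon}\sigma^2,\tag{13}$$
while the true entry is zero.

### C.4 Selecting the Edge Set

Let $D$ bound the degree of $E$, and let $\mathrm{Adj}(E)$ be its adjacency matrix. For $k\ge2$, take the precision matrix $I-\omega\,\mathrm{Adj}(E)$ and rescale to unit variances, where $\omega>0$ is a small constant. Then $\|\Sigma_0^k-I\|\le CD\omega$, and $\theta_{0,ij}^k\ge\omega/2$ on $E$.

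We use a primal–dual witness (Wainwright, 2009) on the event (1). Fix $i$ and let $\mathcal N$ be its neighborhood in $E$. For $j\neq i$, put
$$\bar\zeta_j^k=\hat\Sigma_{ji}^k-\hat\Sigma_{j\mathcal N}^k\theta^k_{0,i\mathcal N}.$$
At most one true coefficient lies outside $\mathcal N$. It belongs to model 1 and has size $O(\delta)$. Hence $\|(\bar\zeta_j^k)_k\|\le C\lambda_n$ for every $j$, with $C$ independent of $K$ and $A_0$.

The solution of Step (I) restricted to $\mathcal N$ satisfies
$$\hat\theta^k_{i\mathcal N}-\theta^k_{0,i\mathcal N}=(\hat\Sigma^k_{\mathcal N\mathcal N})^{-1}(\bar\zeta_{\mathcal N}^k-\lambda\mathbf d^k),$$
where the subgradient $\mathbf d$ has norm at most one in each group. The total error is $O(\lambda)=o(1)$. So every group in $\mathcal N$ has estimated norm at least $c\omega\sqrt K$, and $\mathbf d$ is its direction vector. In particular,
$$\|\mathbf d^1\|\le C/(\omega\sqrt K),\qquad\sum_k\|\mathbf d^k\|^2\le D.$$

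For $j\notin\mathcal N\cup\{i\}$, the residual correlations are
$$\bar\zeta_j^k-\hat\Sigma^k_{j\mathcal N}(\hat\Sigma^k_{\mathcal N\mathcal N})^{-1}(\bar\zeta_{\mathcal N}^k-\lambda\mathbf d^k),\qquad k=1,\dots,K .$$
Treating $k=1$ and $k\ge2$ separately, their Euclidean norm is at most
$$C\lambda_n+\lambda\Big\{\frac{C}{\omega\sqrt K}+CD^{3/2}\omega+o(1)\Big\}.$$
Choose $\omega$ small, then $K_0$ large, then $A_0$ large, so that this is below $\lambda$. The restricted solution is then the unique solution of Step (I). Thus $\hat E^k=E$ for all $k$ under both rules, and (13) applies to $\hat\Omega^1$.

It remains to give all models the same graph. Let $E_0$ be $E$ together with the amplifier leaves in part (a), and let $E_0=E$ in part (b). In every model, replace the zero precision entries on $E_0$ by nonzero numbers and rescale to unit variances. Take these numbers so small that the law of the data changes by at most $1/n$ in total variation, and each precision matrix by at most $1/n$ in Frobenius norm. The event that $\hat E^k=E$ for all $k$ and that (13) holds depends only on the data, so its probability still tends to one. All models now have graph $E_0$, and $S_0\asymp p$. ∎

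## Appendix D. Remaining Proofs

**Proof of Corollary 4** We may assume $\epsilon<1$. Apply Theorem 3(b) with $\epsilon/4$ in place of $\epsilon$ and $p=\lfloor n^{4/\epsilon}\rfloor$. Fix a realization for which the conclusion holds and $\|\Xi^1\|_\infty=o(1)$. Then $S=\Sigma_0^1+P_E\Xi^1$ is a correlation matrix with spectrum bounded above and away from zero. The maximum determinant completion of $P_ES$ is $(\hat\Omega^1)^{-1}$, and $\|\hat\Omega^1\|\ge cp^{1-3\epsilon/4}$. ∎

**Proof of Proposition 5** Omit $k$ and write $E=\hat E^k$. The degree bound $D$ is a constant, and $S=\Sigma_0+P_E\Xi\succeq aI$ with $a=1/(2c_0)$. The likelihood equations give $\sum_j\hat\Omega_{ij}S_{ij}=1$ for each $i$.

For (a) we use exponential weights in the manner of Agmon (1982). Fix $i_0$ and $0<b\le1$, and put $f_i=e^{-b\,\mathrm{dist}_E(i,i_0)}$. Then
$$\sum_if_i^2=\sum_{i,j}f_if_j\hat\Omega_{ij}S_{ij}+\frac12\sum_{i,j}\hat\Omega_{ij}S_{ij}(f_i-f_j)^2 .$$
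The first sum on the right is at least $a\sum_if_i^2\hat\Omega_{ii}$. On edges we have
$$|S_{ij}|\le1,\qquad (f_i-f_j)^2\le2b^2f_if_j,\qquad 2f_if_j|\hat\Omega_{ij}|\le f_i^2\hat\Omega_{ii}+f_j^2\hat\Omega_{jj}.$$
Hence $\sum_if_i^2\ge(a-b^2D)\sum_if_i^2\hat\Omega_{ii}$. Taking $b^2=a/(2D)$ and $c=2b$ gives $\hat\Omega_{i_0i_0}\le(2/a)\operatorname{vol}(E)$. Since $\|\hat\Omega\|\le(D+1)\max_i\hat\Omega_{ii}$, the first claim follows. For the second, repeat the proof of Theorem 1 with the second term of the minimum in Lemma A.1.

For (b), the matrix $\Omega_*=P_E\Omega_0$ satisfies the constraint. The optimality condition then gives (5) with its last equality replaced by $\le$. This is all that the proof of Lemma A.1 uses, and now $\|\hat\Omega\|\le\bar c$. ∎
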